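# Totally Asynchronous Proximal, Augmented Lagrangian, and Accelerated Gradient Algorithms

Claude

*Autonomous unpublished manuscript*

### Abstract

We consider the minimization of a sum of $m$ closed convex functions by $m$ processors, under delays that are deterministic, unknown, and possibly unbounded. We propose a proximal algorithm whose coefficients are constant and independent of the delays. It needs neither differentiability nor strong convexity, and it allows any stepsize. It converges totally asynchronously if the primal-dual solution is unique. Under partial asynchronism with an arbitrary delay bound, it converges whenever such a solution exists. Its dual version is an augmented Lagrangian method for separable problems.

For smooth and strongly convex components with condition number $\kappa$, we give a totally asynchronous gradient method that needs $O\big(\min\{\kappa,\sqrt{m\kappa}\}\log(1/\epsilon)\big)$ epochs. The factor $\min\{\kappa,\sqrt{m\kappa}\}$ is optimal among linear constant-coefficient gradient iterations in which delays can amplify the initial cost error by at most a constant.

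We finally consider a central processor that receives only points and subgradients, as in incremental aggregated methods. If its update is linear with constant coefficients, we determine the best delay-independent convergence factor exactly. For $m\ge3$ this factor is $1-\Theta(1/\kappa)$, and no single such method converges on all strongly convex quadratic problems under all bounded delays. A soft-thresholded proximal method escapes both limitations. It converges under unbounded delays whenever a primal-dual solution exists, and with a suitable stepsize it needs $O\big(\sqrt\kappa\log(1/\epsilon)\big)$ epochs for smooth and strongly convex components.

## 1. TOTALLY ASYNCHRONOUS PROXIMAL AND GRADIENT METHODS

The subject of this paper is the problem
$$\text{minimize}\quad F(x)=\sum_{i=1}^m f_i(x)\qquad\text{over }x\in\mathbb R^n,\tag{1.1}$$
where $m\ge2$ and the functions $f_i:\mathbb R^n\to(-\infty,\infty]$ are closed, proper, and convex. We assume that there is a *primal-dual solution*, i.e., a vector $x^*$ and subgradients $g_i^*\in\partial f_i(x^*)$ that add to zero. We call the components *$(\sigma,L)$-regular* if each is $\sigma$-strongly convex with an $L$-Lipschitz gradient, where $0<\sigma<L$, and we then write $\kappa=L/\sigma$. Norms are Euclidean, a prime indicates transposition, and superscripts indicate blocks of a vector.

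A standard method that works with outdated information is the incremental aggregated gradient method (IAG),
$$x_{k+1}=x_k-\alpha\sum_{i=1}^m\nabla f_i(x_{\ell_i}),\qquad k-b\le\ell_i\le k.$$
Bertsekas [Ber15] introduced its proximal counterpart (IAP) and a dual augmented Lagrangian version (IAAL). Following [GOP17], he proved linear convergence when the gradients $\nabla f_i$ are Lipschitz continuous, $F$ is strongly convex, and $\alpha$ is below a threshold that depends on $b$. Later analyses of IAG, such as [VGO16] and [ZHM26], also tie the stepsize to $b$.

The paper [Ber15] contrasts this with the alternating direction method of multipliers (ADMM), which is not incremental, but converges for every stepsize without smoothness or strong convexity. We ask whether these properties can be combined with insensitivity to the delays and to the order of the components. We also ask how fast such a method can be.

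### The Totally Asynchronous Model

We use the model of Bertsekas and Tsitsiklis [BeT89], Chapters 6 and 7. Processor $i$ has access only to $f_i$, and holds a vector $v_{i,k}$ at time $k$. At the times $k$ in a set $\mathcal K_i$ it performs an update
$$v_{i,k+1}=\Phi_i\big(v_{1,\ell_{i1}(k)},\ldots,v_{m,\ell_{im}(k)}\big),\qquad 0\le\ell_{ij}(k)\le k,\tag{1.2}$$
and at other times its vector does not change. Sequential incremental methods are the special case where one processor updates at a time. The schedule is called:

- *totally asynchronous* if each $\mathcal K_i$ is infinite and $\ell_{ij}(k)\to\infty$;
- *partially asynchronous* if, for some $b$, each processor updates at least once in any $b+1$ consecutive times, $\ell_{ij}(k)\ge k-b$, and $\ell_{ii}(k)=k$;
- *synchronous* if all processors update at all times and $\ell_{ij}(k)=k$.

Progress is measured in *epochs*. We set $k_0=0$. We let $k_{N+1}$ be the first index such that every $v_{i,k}$ with $k\ge k_{N+1}$ results from an update that read only vectors with time index at least $k_N$. We write $N(k)=\max\{N\mid k_N\le k\}$.

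A protocol with time stamps can imitate a synchronous algorithm by waiting for the slowest processor. Our concern, as in the classical theory, is with fixed mappings that neither wait nor know the age of their data.

That theory rests mainly on contraction in a maximum norm, and for linear iterations a condition of this kind is necessary (Chazan and Miranker [ChM69]). In optimization it usually leads to diagonal dominance assumptions, as in the asynchronous accelerated method of [PSB24]. An important exception is the method of Mishchenko, Iutzeler, and Malick [MIM20], whose cyclic form is due to Mokhtari, Gürbüzbalaban, and Ribeiro [MGR18]. It averages the outdated iterates as well as the outdated gradients. For $(\sigma,L)$-regular components it attains the factor $(\kappa-1)/(\kappa+1)$ per epoch. It admits only one nonsmooth term and is not accelerated. Our first two algorithms build on this averaging idea.

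### Totally Asynchronous Proximal Algorithm

Fix $\alpha>0$. For $z=(z^1,\ldots,z^m)\in\mathbb R^{mn}$, let
$$p^i=\arg\min_x\Big\{f_i(x)+\frac1{2\alpha}\|x-z^i\|^2\Big\},\qquad g^i=\frac{z^i-p^i}{\alpha}\in\partial f_i(p^i),\tag{1.3}$$
and define the residual $R(z)\in\mathbb R^{mn}$ by
$$R(z)^i=p^i-\frac1m\sum_{j=1}^m(p^j-\alpha g^j).\tag{1.4}$$
We have $R(z)=0$ if and only if the $p^i$ are all equal and the $g^i$ add to zero. Thus the zero set $Z^*$ of $R$ corresponds one-to-one to the primal-dual solutions, through $z^i=x^*+\alpha g_i^*$. The iteration $z:=z-R(z)$ is the Douglas–Rachford form of ADMM for problem (1.1); see [LiM79], [EcB92].

In our algorithm each processor keeps a copy of the entire vector $z$. It averages the copies that it reads, and applies the part of the ADMM step that involves its own function.

> **Totally Asynchronous Proximal Iteration (TAP)**
>
> Processor $i$ sets $z$ equal to the average of the $m$ vectors that it reads, and computes $p^i$ from Eq. (1.3). It then sets $v_i=V_i(z)$, where
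> $$V_i(z)^j=z^j+\frac{2p^i-z^i}{m}-\delta_{ij}\,p^i,\qquad j=1,\ldots,m,$$
> and $\delta_{ij}$ is the Kronecker symbol.

We write $z_{i,k}$ for the vector $z$ from which $v_{i,k}$ was formed. Initially $v_{i,0}=V_i(z_{i,0})$, with $z_{i,0}$ arbitrary.

> **Proposition 1.1:** Let $\alpha>0$ be arbitrary. In each of the following cases, the sequences $\{z_{i,k}\}$ of TAP converge to a common point $z^*\in Z^*$, and hence the vectors $p^i$ converge to a common minimum of $F$.
>
> (a) The schedule is totally asynchronous and the primal-dual solution is unique.
>
> (b) The schedule is partially asynchronous, with any value of $b$.
>
> (c) The schedule is totally asynchronous, the $f_i$ have Lipschitz gradients, and $F$ is strongly convex. In this case
> $$\max_i\|z_{i,k}-z^*\|\le\rho^{N(k)}\max_i\|z_{i,0}-z^*\|,$$
> for some $\rho<1$ that does not depend on the schedule.

Uniqueness cannot be dropped in (a). When all $f_i$ vanish, the block averages of the vectors $z_{i,k}$ follow the agreement algorithm, which can fail under unbounded delays ([BeT89], Chapter 7).

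### Totally Asynchronous Accelerated Gradient Algorithm

Assume now that the components are $(\sigma,L)$-regular. In this subsection only, we allow a closed convex constraint set $X$, and $x^*$ denotes the minimum of $F$ over $X$. Define $\eta\in(0,1)$ and $\tau$ by
$$m(\kappa-1)\eta^2=(1-\eta)\big(1+(m-1)\eta\big),\qquad \tau=\frac{m\eta}{1+(m-1)\eta}.\tag{1.5}$$
Each processor holds just two vectors of $\mathbb R^n$, denoted $v_i=(a_i,u_i)$.

> **Totally Asynchronous Accelerated Gradient Iteration (TAG)**
>
> From the pairs $(a_j,u_j)$ that it reads, processor $i$ forms
> $$x=P_X\Big(\frac1m\sum_{j}a_j\Big),\qquad u=\frac{1-\eta}{m}\sum_j u_j+\eta x,$$
> where $P_X$ is the projection on $X$. With $y=(1-\tau)u+\tau x$, it then sets
> $$a_i=(1-\eta)x+\eta\Big(y-\frac1\sigma\nabla f_i(y)\Big),\qquad u_i=u.$$

The initial pairs are given by the last formulas with $x=u=x_0\in X$. With a single processor this is a version of Nesterov's method [Nes04], [AuT06]. The choice of $\tau$, up to $m$ times larger than $\eta$, is what protects it against delays.

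> **Proposition 1.2:** For $(\sigma,L)$-regular components and every totally asynchronous schedule, TAG satisfies
> $$F(u_{i,k})-F(x^*)\le2(1-\eta)^{N(k)}\big(F(x_0)-F(x^*)\big),\qquad\forall\ i,k,$$
> where $1/\eta\le\min\{\kappa,\sqrt{m\kappa}\}$.

Synchronous acceleration needs only order $\sqrt\kappa$ iterations. To see whether the extra factor is necessary, let $X=\mathbb R$ and consider the general linear gradient iteration
$$\Phi_i(v_1,\ldots,v_m)=\sum_jA_{ij}v_j+\beta_i\nabla f_i\Big(\sum_j\gamma_{ij}'v_j\Big),\qquad v_{i,0}=\beta_i^0\nabla f_i(0),\tag{1.6}$$
with solution estimate $u_k=e'v_{1,k}$. Here $v_i\in\mathbb R^d$. The dimension $d$, the matrices $A_{ij}$, and the vectors $\beta_i,\beta_i^0,\gamma_{ij},e$ may depend in any way on $m$, $\sigma$, and $L$.

> **Proposition 1.3:** Let $\kappa\ge2$ and $C\ge1$. Assume that on every one-dimensional quadratic problem with $(\sigma,L)$-regular components, iteration (1.6) has the following two properties.
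>
> (i) Under every totally asynchronous schedule, $F(u_k)-F(x^*)\le C\big(F(0)-F(x^*)\big)$ for all $k$.
>
> (ii) Under the synchronous schedule, $F(u_N)-F(x^*)\le\frac1{256}\big(F(0)-F(x^*)\big)$.
>
> Then $N\ge c\,C^{-3/2}\min\{\kappa,\sqrt{m\kappa}\}$, where $c>0$ is an absolute constant.

TAG with $x_0=0$ has the form (1.6) and satisfies (i) with $C=2$. It is therefore optimal in this class up to a constant factor. Note that the price of property (i) is paid even when no delays occur.

### Methods with a Central Processor

TAP and TAG transmit more than the result of an evaluation of $f_i$. In the architecture of [NBB01], which underlies IAG, a central processor sends out points and receives only the evaluations. Its most general linear constant-coefficient update, written for $n=1$, is
$$z_{k+1}=Az_k+\sum_{i=1}^m\big(\beta_ip_k^i+\tilde\beta_ig_k^i\big),\qquad p_k^i+\alpha_ig_k^i=\gamma_i'z_{\ell_i(k)},\quad g_k^i\in\partial f_i(p_k^i).\tag{1.7}$$
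Here $z_k\in\mathbb R^d$, $z_0=0$, and $0\le\ell_i(k)\le k$. The choice $\alpha_i=0$ gives a gradient evaluation, and $\alpha_i>0$ gives a proximal evaluation. The memory size $d$ is arbitrary, so IAG with any constant momentum terms is included.

In this setting the delays are *bounded* if $k-\ell_i(k)$ is bounded. The epoch index $k_{N+1}$ is the smallest positive integer such that $\ell_i(k)\ge k_N$ for all $i$ and all $k\ge k_{N+1}-1$.

> **Proposition 1.4:** Let $\rho^*$ be the unique root in $(0,1)$ of
> $$\frac{1+\rho}{1-\rho}\cdot\frac{m-1+\rho}{m-1-\rho}=\kappa.\tag{1.8}$$
> (a) Let $\rho\in(0,1)$. Assume that a method (1.7) satisfies $p_k^i-x^*=O(\rho^{N(k)})$ for all $i$, on every quadratic problem whose components have curvature $\sigma$ or $L$, and under every choice of bounded delays. Then $\rho\ge\rho^*$.
>
> (b) Let $\alpha_i\equiv\alpha=(1-\rho^*)/\big(\sigma(m-1+\rho^*)\big)$, and let $(p_k^i,g_k^i)$ be obtained from $z^i_{\ell_i(k)}$ by Eq. (1.3). For any $n$, any $(\sigma,L)$-regular components, and any delays with $\ell_i(k)\to\infty$, the factor $\rho^*$ is attained by the iteration
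> $$z_{k+1}^i=\frac1{m-1}\sum_{j\ne i}p_k^j-\alpha\sum_{j\ne i}g_k^j.$$
> (c) If $m\ge3$, then for every method (1.7) there are a quadratic problem with all curvatures at least $\sigma$, and bounded delays, for which some sequence $\{p_k^i\}$ does not converge to $x^*$.

For $m=2$, Eq. (1.8) gives the accelerated factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For $m\ge3$ it gives
$$\frac1\kappa\le1-\rho^*\le\frac{2m}{(m-2)\kappa}.$$
As $m\to\infty$, $\rho^*$ tends to the factor $(\kappa-1)/(\kappa+1)$ of [MIM20].

Thus a central processor needs a nonlinear update to match ADMM, and a simple one is enough. From the pair $(p_k^i,g_k^i)$ it can recover the outdated block $\hat z_k^i=p_k^i+\alpha g_k^i=z^i_{\ell_i(k)}$. From Eq. (1.4) it then obtains $r_k=R(\hat z_k)$.

> **Soft-Thresholded Aggregated Proximal Iteration (SAP)**
> $$t_k=\max\big\{0,\ \|r_k\|-2\|z_k-\hat z_k\|\big\},\qquad z_{k+1}=z_k-t_k\frac{r_k}{\|r_k\|},$$
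> with $z_{k+1}=z_k$ if $t_k=0$.

Without delays this is exactly ADMM.

> **Proposition 1.5:** Let $\alpha>0$ and $z_0$ be arbitrary, and let $\ell_i(k)\to\infty$ for all $i$. Then the sequence $\{z_k\}$ of SAP converges to a point of $Z^*$, and
> $$\sum_{N=0}^\infty\|R(z_{k_N})\|^2\le6\,\|z_0-z^*\|^2,\qquad\forall\ z^*\in Z^*.$$
> If the components are $(\sigma,L)$-regular and $\alpha=1/\sqrt{\sigma L}$, then
> $$\|z_k-z^*\|^2\le\exp\Big(-\frac{N(k)}{16(\sqrt\kappa+1)}\Big)\|z_0-z^*\|^2.$$

Propositions 1.1, 1.2, and 1.5 are proved in Section 3. Propositions 1.3 and 1.4 are proved in Section 4.

## 2. TOTALLY ASYNCHRONOUS AUGMENTED LAGRANGIAN METHODS

We now turn to the separable problem for which IAAL was designed:
$$\text{minimize}\ \ \sum_{i=1}^mh_i(y^i)\qquad\text{subject to}\ \ y^i\in Y_i,\quad\sum_{i=1}^m(A_iy^i-b_i)=0.\tag{2.1}$$
The $h_i$ are real-valued convex functions and the $Y_i$ are nonempty closed convex sets. We assume that there is an optimal solution $\bar y$ with a Lagrange multiplier $\bar\lambda$, and that the minima in Eq. (2.2) below are attained for all $z^i$. The dual problem has the form (1.1), with
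$$f_i(\lambda)=-\inf_{y\in Y_i}\big\{h_i(y)+\lambda'(A_iy-b_i)\big\}.$$

> **Augmented Lagrangian Form of TAP and SAP**
>
> Replace the evaluation (1.3) by
> $$y^i\in\arg\min_{y\in Y_i}\Big\{h_i(y)+(z^i)'(A_iy-b_i)+\frac\alpha2\|A_iy-b_i\|^2\Big\},\tag{2.2}$$
> followed by $g^i=b_i-A_iy^i$ and $p^i=z^i-\alpha g^i$.

> **Proposition 2.1:** Let $\alpha>0$ be arbitrary. Consider SAP with $\ell_i(k)\to\infty$, or TAP with a partially asynchronous schedule, or, if $(\bar y,\bar\lambda)$ is unique, TAP with a totally asynchronous schedule. Then the vectors $p^i$ converge to a common dual optimal solution. Moreover, the current blocks $y^i$ satisfy
> $$\sum_i(A_iy^i-b_i)\to0,\qquad\sum_ih_i(y^i)\to\sum_ih_i(\bar y^i).$$

**Proof:** By the optimality condition for Eq. (2.2), $y^i$ minimizes $h_i(y)+(p^i)'(A_iy-b_i)$ over $Y_i$. Hence $g^i\in\partial f_i(p^i)$, and $(p^i,g^i)$ is the pair of Eq. (1.3).

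The vectors $\bar\lambda$ and $\bar g^i=b_i-A_i\bar y^i$ form a primal-dual solution. Conversely, at any $z\in Z^*$ the blocks $y^i$ are feasible and minimize the Lagrangian at the common value of the $p^i$. Thus uniqueness of $(\bar y,\bar\lambda)$ implies that $Z^*$ is a single point.

By Props. 1.1 and 1.5, the $p^i$ converge to a common dual optimal solution, and the $g^i$ converge to limits that add to zero. We also have
$$\bar\lambda'\sum_ig^i\ \le\ \sum_i\big(h_i(y^i)-h_i(\bar y^i)\big)\ \le\ \sum_i(p^i)'(g^i-\bar g^i),$$
and both bounds tend to zero. **Q.E.D.**

### Comparison with Other Asynchronous Methods

As in IAAL, each minimization (2.2) involves a single block. As in ADMM, any penalty parameter may be used, and the dual function need not be differentiable or strongly concave. The cost of TAP is that each processor stores and transmits $m$ dual vectors.

The asynchronous versions of ADMM in [PXY16] and [HaY18] select blocks at random, and use stepsizes that depend on the delays or their statistics. The method of [WLM23] has delay-independent coefficients and also works with outdated copies of the whole iterate, but it relies on random block selection. The methods of [WMF22] and [ZhJ25] use measured delays and prescribed update rates, respectively.

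The closest relative of SAP is the projective splitting method of Combettes and Eckstein [CoE18], [Eck17]. It also computes a stepsize from stored points and subgradients, and it converges for any finite delay bound. Proposition 1.4(c) shows that in this architecture a linear rule cannot have that property when $m\ge3$. Proposition 1.5 adds unbounded delays and rate estimates per epoch that do not involve a delay bound. The idea of measuring staleness by distance, rather than by age, appears for stochastic gradient methods in [CDD21].

## 3. PROOFS OF PROPOSITIONS 1.1, 1.2, AND 1.5

We begin with a standard identity. Let $\Pi$ be the orthogonal projection on the subspace where $z^1=\cdots=z^m$. Then $z=p+\alpha g$ and $R(z)=(I-\Pi)p+\alpha\Pi g$. Denoting by $\Delta$ the difference between the values at two points, we obtain
$$\Delta z'\Delta R=\|\Delta R\|^2+\alpha\,\Delta p'\Delta g\ \ge\ \|\Delta R\|^2,\tag{3.1}$$
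where the inequality holds by monotonicity of $\partial f_i$. In particular, $R$ is nonexpansive.

The next lemma contains the main idea of TAP. The $m$ outdated evaluations together form one exact evaluation of $R$ at a mixed point. The error caused by the mixing is outweighed by the variance that the averaging removes.

> **Lemma 3.1:** Let $z_1,\ldots,z_m\in\mathbb R^{mn}$ have average $\bar z$, and let
> $$\hat z=(z_1^1,\ldots,z_m^m),\qquad s^2=\frac1m\sum_j\|z_j-\bar z\|^2,\qquad z^+=\frac1m\sum_jV_j(z_j).$$
> Then $\|\hat z-\bar z\|\le\sqrt m\,s$, and for every $z^*\in Z^*$,
> $$\|z^+-z^*\|^2\le\frac1m\sum_j\|z_j-z^*\|^2-\frac{s^2}5-\frac{\|R(\hat z)\|^2}{4m}.\tag{3.2}$$

**Proof:** We have $\|\hat z-\bar z\|^2=\sum_j\|z_j^j-\bar z^j\|^2\le ms^2$. Let $r=R(\hat z)$ and $t=\|r\|/\sqrt m$. Since $2p^j-\hat z^j=p^j-\alpha g^j$, the definition of $V_j$ gives $z^+=\bar z-r/m$. By Eq. (3.1),
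$$(\bar z-z^*)'r\ge\|r\|^2-\|\hat z-\bar z\|\,\|r\|\ge m(t^2-st).$$
Since $\|\bar z-z^*\|^2=\frac1m\sum_j\|z_j-z^*\|^2-s^2$, it follows that
$$\|z^+-z^*\|^2\le\frac1m\sum_j\|z_j-z^*\|^2-s^2+2st-\Big(2-\frac1m\Big)t^2.$$
Now use $2st\le\frac45s^2+\frac54t^2$ and $m\ge2$. **Q.E.D.**

### Proof of Proposition 1.1

Fix $z^*\in Z^*$, and let $e_{i,k}=\|z_{i,k}-z^*\|^2$. Lemma 3.1 applies to every update, with $z_j=z_{j,\ell_{ij}(k)}$. Hence all iterates are bounded.

(a) Let $E=\limsup_k\max_ie_{i,k}$. Choose a sequence of updates, at times tending to infinity, whose results satisfy $\|z^+-z^*\|^2\to E$. The time indexes of their arguments also tend to infinity, so Eq. (3.2) forces $s\to0$ and $R(\hat z)\to0$. Along a subsequence, all $m$ arguments therefore converge to the same zero of $R$, which must be $z^*$. Equation (3.2) now gives $E=0$.

(b) We use a window argument in the style of [TBT90]. Let $E_k$ be the maximum of $e_{j,l}$ over all $j$ and all indexes $l\ge0$ in $[k-b,k]$. By Eq. (3.2), $E_k$ decreases to a limit $E$.

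Fix $i$ and $k$, and let $\epsilon=E_k-e_{i,k}$. Processor $i$ always reads its own current vector, so
$$e_{i,k+l}\le E_k-\epsilon m^{-l},\qquad l\ge0.$$
Every update at a time in $[k+b,k+3b]$ reads a vector of processor $i$ with index in $[k,k+3b]$. The squared error of its result is therefore at most $E_k-\epsilon m^{-3b-1}$. Since every processor updates during $[k+b,k+2b]$, we obtain
$$E_{k+3b+1}\le E_k-(E_k-e_{i,k})\,m^{-3b-1}.$$

Thus $e_{i,k}\to E$ for all $i$. By Eq. (3.2), $s\to0$ and $R(\hat z)\to0$ along the updates, so some limit point of the iterates lies in $Z^*$. Repeating the argument with that point as $z^*$ gives $E=0$.

(c) For any $z$, let $\bar p$ and $\bar g$ be the averages of the vectors in Eq. (1.3). Both $\|p^i-\bar p\|$ and $\alpha\|\bar g\|$ are at most $\|R(z)\|$. By the Lipschitz assumption, $\|\nabla F(\bar p)\|$ is at most a constant multiple of $\|R(z)\|$. By strong convexity, so is $\|\bar p-x^*\|$.

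Since $z^i=p^i+\alpha\nabla f_i(p^i)$, there is a constant $K$ such that $\|z-z^*\|\le K\|R(z)\|$ for all $z$. In the notation of Lemma 3.1,
$$\frac1m\sum_j\|z_j-z^*\|^2=s^2+\|\bar z-z^*\|^2\le(1+2m)s^2+2K^2\|R(\hat z)\|^2.$$
Hence Eq. (3.2) gives $\|z^+-z^*\|\le\rho\max_j\|z_j-z^*\|$, where $\rho<1$ depends only on $m$ and $K$. The result follows by induction on the epochs. **Q.E.D.**

### Proof of Proposition 1.2

For $x,u\in X$, let
$$W(x,u)=F(u)-F(x^*)+\frac{m\sigma}2\|x-x^*\|^2\ge0.$$
Consider an update that produces $(x,u)$. Let $x_j,u_j,y_j$ be the vectors from which the $j$th pair that it reads was formed. We will show that
$$W(x,u)\le\frac{1-\eta}m\sum_jW(x_j,u_j).\tag{3.3}$$

Define
$$q_j(\xi)=f_j(y_j)+\nabla f_j(y_j)'(\xi-y_j)+\frac\sigma2\|\xi-y_j\|^2,$$
so that $q_j(\xi)\le f_j(\xi)\le q_j(\xi)+\frac{L-\sigma}2\|\xi-y_j\|^2$. With $\theta=\eta+(1-\eta)/m$, Eq. (1.5) gives
$$\theta\tau=\eta,\qquad\theta(1-\tau)=\frac{1-\eta}m,\qquad\theta\tau^2(L-\sigma)=(1-\eta)\sigma.$$
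We represent $u$ as a convex combination in a different way for each $j$:
$$u=\frac{1-\eta}m\sum_{l\ne j}u_l+\theta\big((1-\tau)u_j+\tau x\big).$$
The vector in the last parentheses differs from $y_j$ by $\tau(x-x_j)$. Using the convexity of $f_j$, the upper bound on $f_j$, and the convexity of $q_j$, we obtain
$$f_j(u)\le\frac{1-\eta}m\sum_{l=1}^mf_j(u_l)+\eta q_j(x)+\frac{(1-\eta)\sigma}2\|x-x_j\|^2.$$
Adding over $j$ gives $F(u)\le\frac{1-\eta}m\sum_lF(u_l)+Q(x)$, where
$$Q(\xi)=\sum_j\Big(\eta q_j(\xi)+\frac{(1-\eta)\sigma}2\|\xi-x_j\|^2\Big).$$

The quadratic $Q$ has Hessian $m\sigma I$ and unconstrained minimum $\frac1m\sum_ja_j$. Therefore $x$ minimizes $Q$ over $X$, and
$$Q(x)+\frac{m\sigma}2\|x-x^*\|^2\le Q(x^*)\le\eta F(x^*)+\frac{(1-\eta)\sigma}2\sum_j\|x_j-x^*\|^2.$$
This proves Eq. (3.3). The rate estimate follows by induction on the epochs, since strong convexity gives $W(x_0,x_0)\le2\big(F(x_0)-F(x^*)\big)$.

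Finally, $t=1/\eta$ satisfies $(t-1)(t+m-1)=m(\kappa-1)$. The left side is at least $m(t-1)$, and also at least $t^2-1$. Hence $t\le\kappa$ and $t^2\le m\kappa$. **Q.E.D.**

### Proof of Proposition 1.5

(a) We first estimate a single step with $t_k>0$. Let $d_k=\|z_k-\hat z_k\|$, so that $t_k=\|r_k\|-2d_k$. Let $\omega_k\ge0$ be the term $\alpha\Delta p'\Delta g$ of Eq. (3.1) for the points $\hat z_k$ and $z^*$. Then $(z_k-z^*)'r_k\ge\|r_k\|^2+\omega_k-d_k\|r_k\|$, and therefore
$$\|z_{k+1}-z^*\|^2\le\|z_k-z^*\|^2-t_k\|r_k\|-\frac{2t_k\omega_k}{\|r_k\|}.\tag{3.4}$$
Since $d_k<\|r_k\|/2$ and $R$ is nonexpansive, we also have
$$\tfrac23\|R(z_k)\|\le\|r_k\|\le2\|R(z_k)\|,\qquad\|\hat z_k-z^*\|\ge\tfrac23\|z_k-z^*\|.\tag{3.5}$$

(b) We next bound from below the distance traveled in an epoch. Let
$$\delta=\|R(z_{k_N})\|,\qquad\Lambda_k=\sum_{l=k_N}^{k-1}t_l.$$
For $k=k_{N+1}-1$, all indexes $\ell_i(k)$ lie in $[k_N,k]$. Each of the vectors $\hat z_k-z_{k_N}$ and $z_k-\hat z_k$ is then a sum of the increments $z_{l+1}-z_l$, $k_N\le l<k$, with some blocks replaced by zero. Both have norm at most $\Lambda_k$. Thus $t_k\ge\delta-3\Lambda_k$, which implies that $\Lambda_{k_{N+1}}\ge\delta/3$.

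(c) Within the epoch, $\|R(z_k)\|$ differs from $\delta$ by at most $\Lambda_k$. Let $\delta>0$, and sum over the steps of the epoch with $t_k>0$. Using Eq. (3.5) and comparing the sums with integrals, we get
$$\sum t_k\|r_k\|\ge\frac23\int_0^{\delta/3}(\delta-\xi)\,d\xi\ge\frac{\delta^2}6,\qquad\sum\frac{t_k}{\|r_k\|}\ge\int_0^{\delta/3}\frac{d\xi}{2(\delta+\xi)}=\frac12\ln\frac43.\tag{3.6}$$
The first inequality and Eq. (3.4) give the bound on the residuals. Hence the bounded sequence $\{z_{k_N}\}$ has a limit point in $Z^*$. The distance of $z_k$ to this point is nonincreasing, so the entire sequence converges to it.

(d) For regular components and $\alpha=1/\sqrt{\sigma L}$, both $\|\Delta p\|^2$ and $\|\alpha\Delta g\|^2$ are at most $\sqrt\kappa\,\omega_k$. Hence $\|\hat z_k-z^*\|^2\le2(\sqrt\kappa+1)\omega_k$. By Eqs. (3.4) and (3.5), a step with $t_k>0$ multiplies $\|z_k-z^*\|^2$ by at most
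$$1-\frac{4}{9(\sqrt\kappa+1)}\cdot\frac{t_k}{\|r_k\|}.$$
The rate follows from Eq. (3.6), because $\frac29\ln\frac43>\frac1{16}$. If $\delta=0$, the iterate equals $z^*$ and remains there. **Q.E.D.**

## 4. PROOFS OF PROPOSITIONS 1.3 AND 1.4

Both lower bounds use delays to combine differently computed past values, which is the device of [ChM69]. The values may be read out of order, as both models permit.

### Proof of Proposition 1.3

We use Markov's inequality: a polynomial of degree at most $K$, with absolute value at most $B$ on $[\sigma,L]$, has derivative at most $2K^2B/(L-\sigma)$ in absolute value there.

Take $f_j(x)=\frac12\mu_jx^2-\sigma x$ with $\mu\in[\sigma,L]^m$, so that $x^*=m\sigma/\sum_j\mu_j\le1$. Property (i) gives $|u_k-x^*|\le\sqrt C$. Property (ii) gives $|u_N-x^*|\le1/16$ under the synchronous schedule. Let $B=2\sqrt C$.

(a) *Expansion in words.* The mapping $\Phi_i$ is affine, and its coefficient matrices are $T_{ij}=A_{ij}+\mu_i\beta_i\gamma_{ij}'$. Let $D_i=\Phi_i(v_{1,0},\ldots,v_{m,0})-v_{i,0}$. With a word $w=(j_1,\ldots,j_t)$, $t\ge1$, we associate the vector
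$$D_w=T_{j_1j_2}\cdots T_{j_{t-1}j_t}D_{j_t}.$$
Its $l$th factor depends only on $\mu_{j_l}$, and is affine in it.

Call a set of words *prefix-closed* if it contains all nonempty prefixes of its members. If $\mathcal P$ is a finite prefix-closed set of words beginning with $i$, then some schedule makes processor $i$ hold $v_{i,0}+\sum_{w\in\mathcal P}D_w$.

We show this by induction on the maximal word length. The empty set gives $v_{i,0}$. For nonempty $\mathcal P$, let $\mathcal P_j$ consist of the words $w$ that begin with $j$ and satisfy $(i,w)\in\mathcal P$. The required vector is obtained by applying $\Phi_i$ to the vectors that correspond to $\mathcal P_1,\ldots,\mathcal P_m$. These can be computed one after another and then read. Afterward the schedule may continue synchronously.

Let $\mathcal A$ be the set of words of length at most $N$ that begin with 1. For $\mathcal W\subset\mathcal A$, write $a(\mathcal W;\mu)=\sum_{w\in\mathcal W}e'D_w$. Call $\mathcal W$ a *band* if it is the difference of two nested prefix-closed sets. By property (i),
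$$|a(\mathcal W;\mu)|\le B\qquad\text{for every band }\mathcal W\text{ and every }\mu\in[\sigma,L]^m.\tag{4.1}$$
The synchronous estimate is $u_N=u_0+a(\mathcal A;\mu)$, and $u_0$ does not depend on $\mu$.

(b) *The case where $m$ or $\kappa$ is small.* When all $\mu_j$ move together from $\sigma$ to $2\sigma$, $a(\mathcal A;\mu)$ decreases by at least $3/8$. Markov's inequality gives $N^2\ge3(\kappa-1)/(16B)$. Let
$$q=\lceil16B\rceil,\qquad M=\min\big\{m,\lfloor(\kappa-1)/2\rfloor\big\}.$$
If $M<q$, then $\min\{\kappa,\sqrt{m\kappa}\}\le\sqrt{(2q+1)\kappa}$, and the result follows. We assume from now on that $M\ge q$.

(c) *Heavy and light groups.* Divide the processors into $M$ groups, each of size at least $m/(2M)$. For a set $S$ of groups, let $\mu^S$ equal $\sigma(1+2M)\le L$ on these groups and $\sigma$ elsewhere. Define
$$\delta(\mathcal W,S)=a(\mathcal W;\mu^\emptyset)-a(\mathcal W;\mu^S).$$
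Raising the curvature of a single group $g$ reduces $x^*$ from 1 to at most $1/2$. Hence $\delta(\mathcal A,\{g\})\ge3/8$.

Let $K=\sqrt{(\kappa-1)/(32qBM)}$. A group is *heavy* in a word if its members occur there more than $K$ times in total, and *light* otherwise. A word of $\mathcal A$ has at most $N/K$ heavy groups. Suppose that a group is light in all words of a band $\mathcal W$. By Eq. (4.1) and Markov's inequality, raising its curvature changes $a(\mathcal W;\cdot)$ by at most
$$\frac{2K^2B}{L-\sigma}\cdot2M\sigma=\frac1{8q}.\tag{4.2}$$

(d) *Raising $q$ groups at once.* Let $S$ consist of $q$ groups. For $g\in S$, partition $\mathcal A$ into three bands:

- $\mathcal W_g^0$, where $g$ is light;
- $\mathcal W_g^1$, where $g$ is the only heavy member of $S$;
- $\mathcal W_g^2$, where $g$ and some other member of $S$ are heavy.

We apply Eq. (4.2) once to $\mathcal W_g^0$ and $q-1$ times to $\mathcal W_g^1$, and obtain
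$$\delta(\mathcal W_g^1,S)+\delta(\mathcal W_g^2,\{g\})\ge\tfrac38-\tfrac18=\tfrac14.$$
The sets $\mathcal W_g^1$, $g\in S$, are disjoint. Their union is the band where exactly one member of $S$ is heavy. Hence $\sum_{g\in S}\delta(\mathcal W_g^1,S)\le2B\le q/8$, and
$$\sum_{g\in S}\delta(\mathcal W_g^2,\{g\})\ge\frac q8.\tag{4.3}$$

(e) *Averaging over $S$.* Choose $S$ uniformly at random, and condition on $g\in S$. A word with $s$ heavy groups, one of which is $g$, belongs to $\mathcal W_g^2$ with a probability $\pi(s)$. This probability is nondecreasing in $s$. Moreover, $\pi(1)=0$ and $\pi(s)\le sq/M\le qN/(KM)$.

For fixed $\mu$, the conditional expected value of $a(\mathcal W_g^2;\mu)$ equals
$$\sum_{2\le s\le\min\{M,N/K\}}\big(\pi(s)-\pi(s-1)\big)\,a(\mathcal H_s;\mu),$$
where $\mathcal H_s$ is the band of words in which $g$ is heavy and at least $s$ groups are heavy. By Eq. (4.1), its absolute value is at most $BqN/(KM)$.

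We use this for $\mu^\emptyset$ and $\mu^{\{g\}}$, and take expected values in Eq. (4.3). This gives $q/8\le2Bq^2N/(KM)$, or
$$N\ge\frac{\sqrt{M(\kappa-1)}}{16Bq\sqrt{32qB}}.$$
Since $q\le17B$, $\kappa-1\ge\kappa/2$, and $M\ge\frac13\min\{m,\kappa\}$, the result follows. **Q.E.D.**

### Proof of Proposition 1.4

We begin with part (b), writing $\rho=\rho^*$. Consider the map that takes $z^j=p^j+\alpha g^j$ to $p^j-(m-1)\alpha g^j$. By Eq. (1.8) and the choice of $\alpha$,
$$1-\rho=\alpha\sigma(m-1+\rho),\qquad1+\rho=\alpha L(m-1-\rho).$$
Therefore, for any two evaluations of $f_j$,
$$\rho^2\|\Delta p+\alpha\Delta g\|^2-\|\Delta p-(m-1)\alpha\Delta g\|^2=\alpha^2\big((m-1)^2-\rho^2\big)(\Delta g-\sigma\Delta p)'(L\Delta p-\Delta g).$$
The last inner product is nonnegative for a $\sigma$-strongly convex function with an $L$-Lipschitz gradient ([Nes04], Theorem 2.1.12). The iteration is thus a contraction of modulus $\rho$ in the norm $\max_i\|z^i\|$. Its fixed point is $z^i=x^*+\alpha g_i^*$, and (b) follows by induction on the epochs.

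We prove (a) and (c) together. In (a), let $S=\{\sigma,L\}$. In (c), we argue by contradiction, with $S=[\sigma,\infty)$ and $\rho=1$. In both cases the method converges, with error $O(\rho^{N(k)})$, on all quadratic problems with curvature vector $\mu\in S^m$ and under all bounded delays.

**Step 1: Kernels.** The points $s_k^i=\gamma_i'z_k$ sent to the processors satisfy
$$s_k^i=\sum_j\sum_{t=1}^k\big(a_{ij}(t)p^j_{k-t}+\tilde a_{ij}(t)g^j_{k-t}\big),\tag{4.4}$$
where $a_{ij}(t)=\gamma_i'A^{t-1}\beta_j$ and $\tilde a_{ij}(t)=\gamma_i'A^{t-1}\tilde\beta_j$. On a quadratic problem, the point used by processor $j$ at time $k-t$ enters $s_k^i$ with the coefficient
$$\phi_{ij}(t)=\frac{a_{ij}(t)+\mu_j\tilde a_{ij}(t)}{1+\alpha_j\mu_j}.$$
Set $\phi_{ij}(t)=0$ for $t\le0$. For $T\ge1$, let $H_T(\mu)$ be the matrix with entries
$$\frac12\sum_{t=1}^{2T}|\phi_{ij}(t)-\phi_{ij}(t-T)|.$$
As $T\to\infty$, these entries tend to $\sum_t|\phi_{ij}(t)|$, whether this sum is finite or infinite.

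**Step 2: The spectral radius of $H_T(\mu)$ is at most $\rho$.** Take $f_j(x)=\frac12\mu_j(x-1)^2$. Without delays $s_k^j\to1$, while $s_0^j=0$. After an initial period without delays, each processor $j$ therefore has a pair of past points at a distance $d_j^{(0)}>0$.

We continue in stages, each of which reads only the pairs of the preceding stage. A stage consists of $m$ windows of $2T$ iterations. It ends with two more iterations, in which the two members of each old pair are read.

If the $i$th window starts at time $k$, the new pair of processor $i$ is $(s^i_{k+T},s^i_{k+2T})$. Its difference is an affine function of the points read in the window, with coefficients $\phi_{ij}(t)-\phi_{ij}(t-T)$. In stage $l+1$, the largest and smallest possible values of this difference are $2(H_Td^{(l)})_i$ apart. We can therefore choose the delays so that
$$d^{(l+1)}\ge H_T(\mu)\,d^{(l)}.$$
These delays are bounded, and each stage after the first completes at least one epoch. Hence $d^{(l)}=O(\rho^l)$. Since $d^{(0)}>0$, the claim follows.

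**Step 3: The kernels are summable.** Draw an arc from $j$ to $i$ if $a_{ij}$ or $\tilde a_{ij}$ is not identically zero. This graph is strongly connected. Otherwise some $p^j_k$ would be independent of some $f_i$, although $x^*$ depends on the linear term of $f_i$. For each arc, $\phi_{ij}$ is nonzero for at least one of any two values of $\mu_j$.

Suppose that $\sum_t|\phi_{ij}(t)|=\infty$ for some $\mu_j\in S$. Complete this arc to a simple cycle, and choose the other curvatures so that all kernels on the cycle are nonzero. The product of the entries of $H_T(\mu)$ along the cycle then tends to infinity, contrary to Step 2.

It follows that $a_{ij}$ and $\tilde a_{ij}$ are absolutely summable. Denote their sums by $P_{ij}$ and $\tilde P_{ij}$, and let
$$G(\mu)_{ij}=\frac{P_{ij}+\mu_j\tilde P_{ij}}{1+\alpha_j\mu_j}.$$
By Step 2, the matrix of absolute values $|G(\mu)|$ has spectral radius at most $\rho$.

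Passing to the limit in Eq. (4.4) without delays gives
$$x^*+\alpha_ig_i^*=\sum_j(P_{ij}x^*+\tilde P_{ij}g_j^*).$$
By varying the linear terms of the $f_j$, we can obtain any $x^*$ and any $g_j^*$ that add to zero. Hence there are scalars $\nu_i$ such that
$$\sum_jP_{ij}=1,\qquad\tilde P_{ij}=\alpha_i\delta_{ij}-\nu_i.\tag{4.5}$$

**Step 4: A common weight vector.** We claim that some $w\ge0$ with $\sum_iw_i=1$ satisfies
$$w'|G(\mu)|\le\rho w',\qquad\forall\ \mu\in S^m.\tag{4.6}$$
The $j$th column of $G(\mu)$ depends only on $\mu_j$, so a policy improvement argument applies (cf. [BlN09]).

Fix $\bar\rho>\rho$ and a finite subset of $S$. Among the vectors $w(\mu)'=\mathbf 1'\big(I-|G(\mu)|/\bar\rho\big)^{-1}$ with all $\mu_j$ in this subset, select one with the largest sum of entries, and call it $w$. Changing $\mu_j$ within the subset cannot increase the $j$th entry of $w'|G(\mu)|$, since this would increase that sum. Thus Eq. (4.6) holds on the subset, with $\bar\rho$ in place of $\rho$. The claim follows by normalizing $w$ and using the compactness of the unit simplex.

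**Step 5: A scalar inequality.** Let all $\mu_j$ equal $t\in S$. Define
$$\xi=1-\sum_jw_jP_{jj},\qquad\nu=\sum_jw_j\nu_j,\qquad E=1+t\sum_jw_j\alpha_j.$$
By Eq. (4.5), the numbers $w_i(P_{ij}+t\tilde P_{ij})$ add to $D=E-\xi-\nu t$ over $i=j$, and to $O=\xi-(m-1)\nu t$ over $i\ne j$.

We multiply the $j$th inequality in Eq. (4.6) by $1+\alpha_jt$ and add over $j$. This gives $|D|+|O|\le\rho E$. Since $\rho\le1$, we get $|O|\le\rho(E-D)$, that is,
$$|\xi-(m-1)\nu t|\le\rho(\xi+\nu t),\qquad\forall\ t\in S.\tag{4.7}$$

**Step 6: Proof of (a).** Here $\xi+\nu t=E-D\ge(1-\rho)E>0$. At $t=\sigma$ and $t=L$, Eq. (4.7) gives
$$(1-\rho)\xi\le(m-1+\rho)\nu\sigma,\qquad(m-1-\rho)\nu L\le(1+\rho)\xi.$$
If $\nu\le0$, the first inequality gives $\xi\le0$, which is impossible. Thus $\nu>0$. Eliminating $\xi$ shows that the left side of Eq. (1.8) is at least $\kappa$. That expression increases with $\rho$, so $\rho\ge\rho^*$.

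**Step 7: Proof of (c).** Letting $t\to\infty$ in Eq. (4.7) gives $(m-1)|\nu|\le\nu$, so $\nu=0$. Then $D+O=E$. Together with Eq. (4.6), this implies that $w'G=w'$, where $G=G(\sigma,\ldots,\sigma)$. We obtain a contradiction by showing that $G-I$ is nonsingular.

Take $f_i(x)=\frac12\sigma(x-1)^2$ for all $i$, and fix $j$. In the run without delays, choose a time $k$ with $s_k^j\ne0$. Compare this run with the one whose only delay is $\ell_j(k)=0$. Both runs converge, so the difference of their vectors $(s^1,\ldots,s^m)$ tends to zero. After time $k$ this difference is the output of an autonomous finite-dimensional linear system, so it tends to zero geometrically.

Let $y$ be the sum, over all times, of the differences between the points actually used in the two runs. Summing Eq. (4.4) for the difference gives $y+s_k^je_j=Gy$, where $e_j$ is the $j$th unit vector. Hence the range of $G-I$ contains every $e_j$. **Q.E.D.**

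## 5. CONCLUDING REMARKS

We have shown that the main robustness properties of ADMM are compatible with constant, delay-independent coefficients, if each processor transmits a copy of the iterate. Under unbounded delays, this result requires a unique primal-dual solution. For smooth and strongly convex components, two vectors per processor are enough for acceleration. If only points and subgradients reach a central processor and $m\ge3$, no linear constant-coefficient update achieves either goal, but a soft-thresholded update achieves both.

Three questions remain open. First, TAP uses $m$ vectors per processor, and we do not know whether a bounded number would be enough. Second, Prop. 1.3 concerns gradient evaluations, and its bound weakens as $C$ grows, so it does not exclude a faster asymptotic rate with large transients. Third, our lower bounds use values that are read out of order, and the limits may be different when messages arrive in the order in which they were sent.
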